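\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A Folk Theorem for the Currency-Attack Global Game with Cheap Hidden Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The benchmark currency-attack global game predicts a crisis exactly when fundamentals fall below a threshold. We show that one hidden, privately informed defender can make the crisis set arbitrary. In the Gaussian model of Lukyanov and Yosifov, let the defender's capacity exceed the benchmark threshold. Consider the positive fundamentals below that threshold at which a unanimous attack would overwhelm him. For almost all parameters, every measurable subset of this interval is approximately the set of positive states at which the peg falls in some pure-strategy equilibrium. The result requires, in this order, a precise defender, a small defense cost, and precise traders. The equilibria contain tight clusters of attack cutoffs, whose locations and sizes come from a concave program. At fixed payoffs, we also find the exact boundary of uniqueness among all Bayesian equilibria. This second result assumes that the defender's noise vanishes, that the traders' noise vanishes faster, and that a unanimous attack overwhelms the defender at the benchmark threshold.
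\end{abstract}

\section{Introduction}

With precise private signals, the benchmark currency-attack game has one equilibrium, and the peg falls when fundamentals are below \(1-c_S\), where \(c_S\) is the cost of attacking \citep{MorrisShin1998,MorrisShin2003}. \citet{LY2026} add a privately informed defender who can secretly commit capacity \(\lambda\) at cost \(c_L\). They certify a parameter vector with exactly three monotone-cutoff equilibria, and they leave asymmetric and non-cutoff equilibria aside. We study the whole equilibrium set of their game. We ask when selection survives and how much is lost when it does not.

The first answer is a payoff inequality. Suppose \(\lambda<c_S\), the defender's noise vanishes, and the traders' noise vanishes faster. If
\[
 \lambda(1-c_L)<1-c_S,
\]
the benchmark is eventually the only Bayesian equilibrium. Under the reverse strict inequality, it coexists with an equilibrium in which, in the limit, the peg survives at every positive fundamental (Proposition~\ref{prop:boundary}).

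The second answer is our main result, a folk theorem. Suppose \(\lambda>1-c_S\), and put
\[
 \bar\theta=\min\{1-c_S,\,1-\lambda\}.
\]
For almost all parameters and \emph{every} measurable \(E\subset(0,\bar\theta)\), some equilibrium has a crisis set arbitrarily close to \((-\infty,0]\cup E\). Here the defender's precision is chosen large, then his cost small, and then the traders' precision large (Proposition~\ref{prop:folk}). Along a single sequence of such games, every measurable schedule of crisis probabilities on \((0,\bar\theta)\) is a weak limit of equilibrium outcomes (Corollary~\ref{cor:schedules}).

The mechanism relies on strategies with many cutoffs. When traders are well informed, defense matters in \((0,\bar\theta)\) only at states close to one of their cutoffs. One cutoff creates too few such states to attract the defender. A cluster of many cutoffs does attract him, yet occupies a short interval. We show that clusters can act as point masses of adjustable size in his problem. A concave program then places the masses so that his response makes traders indifferent at every cluster, while almost all of the target set lies inside the attack region.

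Limit uniqueness holds in the settings of \citet{CvD1993} and \citet{FMP2003}, and in \citet{Corsetti2004}, where the large player attacks. \citet{Jann2021} obtain uniqueness with a secret defense investment and sufficiently many attackers. Multiplicity in \citet{AHP2006} comes from observed policy, which is absent here. \citet{Veiel2025} and \citet{Golden2026} study failures of limit uniqueness in two-player, many-action games with multidimensional noise. \citet{WY2007} select any rationalizable action by tailoring the belief hierarchy to it. In our corollary, one sequence of one-dimensional Gaussian games supports all the outcomes.

Three ideas are borrowed from other fields. The clusters are analogues of the clustered transition layers of inhomogeneous bistable equations \citep{NT2003,ACH2006}, and Lemma~\ref{lem:gaps} plays the role of the energy identity for those equations. The uniqueness proof uses a reflection in the spirit of \citet{GNN1979}. The analysis of the concave program resembles that of mixture likelihoods \citep{Lindsay1983}.

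We do not claim a folk theorem at a fixed defense cost as the defender's noise vanishes. The admissible costs in Proposition~\ref{prop:folk} depend on his precision.

\section{Model}

The game is that of \citet{LY2026}. Each of a unit mass of traders decides whether to attack. An attack costs \(c_S\) and pays one if the peg collapses. At the same time a defender chooses \(g\in\{0,1\}\). He pays \(c_Lg\) and receives one if the peg survives. If mass \(M\) attacks, collapse occurs when
\[
 M-\lambda g\geq\theta .
\]
Here \(\lambda,c_S,c_L\in(0,1)\) and \(\theta\sim\Norm(m_0,1/\tau)\), with density \(\pi\). Traders observe \(x_i\sim\Norm(\theta,1/\beta)\) and the defender observes \(y\sim\Norm(\theta,1/\alpha)\), independently given \(\theta\). Write \(\sigma=\beta^{-1/2}\) and \(A=\alpha+\tau\). Let \(\phi\) and \(\Phi\) be the standard normal density and CDF, and let \(\phi_\sigma\) be the \(\Norm(0,\sigma^2)\) density. The defender's posterior density \(\psi(\theta\mid y)\) is normal with mean \((\alpha y+\tau m_0)/A\) and variance \(1/A\).

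We allow asymmetric and mixed strategies and maintain exact aggregation. If \(s(x)\) is the average attack probability at signal \(x\), the attacking mass is \(M=\phi_\sigma*s\). Let \(D(\theta)\) be the probability of defense in state \(\theta\). The collapse probability is \(C(\theta)=\Gamma(\theta,M(\theta))\), where
\[
 \Gamma(\theta,v)=(1-D(\theta))\ind{v\geq\theta}+D(\theta)\ind{v\geq\theta+\lambda}.
\]
The \emph{pivotal set} is \(P=\{\theta:\theta\leq M(\theta)<\theta+\lambda\}\subset[-\lambda,1]\). A trader attacks when \(S(x)=\E[C(\theta)\mid x]\) exceeds \(c_S\). The defender acts when \(\Pr(P\mid y)\) exceeds \(c_L\).

Both conditional probabilities are real analytic, and their limits at \(\pm\infty\) differ from the costs. Only finitely many types are therefore indifferent. Up to null sets, every equilibrium is symmetric and pure, and \(s\) switches between one and zero at finitely many \emph{cutoffs}, starting at one and ending at zero.

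We use three facts about Gaussian signals. First, \(|D'|\leq\sqrt\alpha\). Second, for bounded \(x\), a trader's posterior is within \(O(\sigma)\) of \(\Norm(x,\sigma^2)\) in total variation. Hence
\begin{equation}\label{eq:flat}
 S(x)=\int C(\theta)\phi_\sigma(\theta-x)\,d\theta+O(\sigma),
\end{equation}
uniformly in \(\alpha\) and in strategies. The third fact is \emph{variation diminishing} \citep{Karlin1968}: if a function of polynomial growth is not almost everywhere zero and changes sign \(k\) times, its Gaussian convolution has at most \(k\) zeros, counted with multiplicity.

\section{Benchmark uniqueness and its payoff boundary}

If defense is unavailable and \(\tau<\sqrt{2\pi\beta}\), there is exactly one single-cutoff equilibrium \citep[Section~3]{LY2026}. Its cutoff tends to \(1-c_S\) as \(\beta\to\infty\). We call this strategy, paired with no defense, the \emph{benchmark profile}.

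To exclude other equilibria we first show that the probability of defense is increasing until slightly beyond the point where pivotal states begin to accumulate.

\begin{lemma}\label{lem:rising}
Let \(\alpha\to\infty\), let \(x\) stay bounded, and suppose \(\sqrt\alpha\,|P\cap(-\infty,x)|\to0\). There is \(\kappa>0\) such that the defender's best response eventually satisfies
\[
 D'(\theta)\geq\kappa\sqrt\alpha\,D(\theta)
 \qquad\text{for all }\theta\leq x+\frac{c_L}{3\sqrt A}.
\]
\end{lemma}

\begin{proof}
Measure states and posterior means from \(x\) in units of \(A^{-1/2}\), and let \(\widetilde P\) be the rescaled pivotal set. The defender acts when his posterior mean \(m\) lies in
\[
 \mathcal G=\{m:F(m)>c_L\},\qquad F(m)=\int_{\widetilde P}\phi(u-m)\,du .
\]
We may assume \(\mathcal G\neq\emptyset\). Since \(|\widetilde P\cap(-\infty,0)|\to0\), we have \(\mathcal G\subset(-R,\infty)\) for a fixed \(R>0\).

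For \(m\in\mathcal G\), let \(U\) have density \(\ind{u\in\widetilde P}\phi(u-m)/F(m)\). This density is at most \(\phi(0)/c_L\). Both \(\Pr(U<0)\) and \(\E\max\{-U,0\}\) tend to zero uniformly in \(m\), because \((1+|u|)\phi(u-m)\) is bounded for \(u<0\) and \(m>-R\). Thus eventually
\[
 \E U\geq\frac{c_L}{2\phi(0)}-o(1)\geq c_L .
\]
For \(m<t\leq c_L\), Jensen's inequality gives
\[
 \frac{F(2t-m)}{F(m)}=\E e^{2(t-m)(U-t)}\geq1 .
\]
So \(\mathcal G\) is the disjoint union of an interval \((c_L-r,c_L+r)\), with \(0\leq r\leq R+1\), and a subset of \([c_L,\infty)\).

In the stated range of \(\theta\), the variable \(m\) is normal with variance \(\alpha/A\to1\) and mean \(\bar m\leq c_L/2\). Conditional on the second set, the mean of \(m-\bar m\) is at least \(c_L/2\). Conditional on the first, it is the mean of a centered normal truncated to \((d-r,d+r)\), where \(d=c_L-\bar m\geq c_L/2\). This mean increases with \(d\). At \(d=c_L/2\) it is positive and continuous on \(r\in[0,R+1]\), with value \(d\) at \(r=0\). It is therefore bounded away from zero. The identity \(D'/D=\sqrt A\,\E[m-\bar m\mid m\in\mathcal G,\theta]\) completes the proof.
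\end{proof}

\begin{proposition}\label{prop:boundary}
Fix the prior and the payoffs, with \(\lambda<c_S\). Take any sequence with \(\alpha\to\infty\) and \(\beta/\alpha\to\infty\). The benchmark profile is eventually an equilibrium.
\begin{enumerate}
\item[(i)] If \(\lambda(1-c_L)<1-c_S\), it is eventually the only Bayesian equilibrium.
\item[(ii)] If \(\lambda(1-c_L)>1-c_S\), there is eventually another equilibrium, with a single cutoff that tends to \(k_1=(1-c_S)/(1-c_L)-\lambda<0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Put \(\rho=\sigma\sqrt\alpha\to0\), and let \(\kappa\) denote positive constants. Since \(1-c_S\in(0,1-\lambda)\), the benchmark pivotal set has length \(O(\sigma)\). Its posterior probability is \(O(\rho)<c_L\), so the benchmark profile is an equilibrium.

\emph{Location of the cutoffs.} Take any sequence of equilibria. Dominance keeps the cutoffs bounded. At the last cutoff \(x\), we have \(M(\theta)\leq\Phi((x-\theta)/\sigma)\), and the right side is uniformly distributed under \(\Norm(x,\sigma^2)\). By \eqref{eq:flat} and \(C\leq\ind{M\geq\theta}\),
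\begin{equation}\label{eq:upper}
 \text{every cutoff is at most }1-c_S+o(1).
\end{equation}
Assume the hypothesis of (i), and put \(k_0=1-c_S-\lambda(1-c_L)>0\). Fix \(K\) with \(2\Phi(-K)<\min\{k_0,c_S-\lambda\}\). Let \(x_1<x_2\) be the first two cutoffs, with \(x_2=\infty\) if there is only one.

Since \(M(\theta)\geq\Phi((x_1-\theta)/\sigma)\), no state below \(x_1-K\sigma\) is pivotal. The defender thus acts only if \(\Pr(\theta\geq x_1-K\sigma\mid y)\geq c_L\). It follows that \(D\leq1-c_L+o(1)\) within \(O(\sigma)\) of \(x_1\). Indifference at \(x_1\) gives
\[
 1-c_S\leq\max\{x_1,0\}+\lambda(1-c_L)+o(1),
\]
so \(x_1\geq k_0-o(1)\). Hence no state in \((x_1+K\sigma,x_2-K\sigma)\) is pivotal, and \(|P\cap(-\infty,x_2)|\leq3K\sigma\). If \(x_2=\infty\), the defender never acts and we have the benchmark profile.

\emph{Reflection.} Suppose instead that \(x_2<\infty\) along a subsequence. Lemma~\ref{lem:rising} applies with \(x=x_2\). Put \(L=(x_2-x_1)/\sigma\), \(t=(x_1+x_2)/2\), and \(\theta'=2t-\theta\). For \(\theta<t\) we have \(s(\theta)\geq s(\theta')\), and therefore \(M(\theta)\geq M(\theta')\). Since \(\Gamma\) is nondecreasing in its second argument,
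\begin{align}
 C(\theta)-C(\theta')\geq{}&(1-D(\theta))\ind{\theta\leq M(\theta)<\theta'}
 +D(\theta)\ind{\theta+\lambda\leq M(\theta)<\theta'+\lambda}\notag\\
 &+(D(\theta')-D(\theta))\ind{\theta'\leq M(\theta)<\theta'+\lambda}.\label{eq:reflect}
\end{align}
Indifference at both cutoffs and \eqref{eq:flat} require
\begin{equation}\label{eq:balance}
 \int_{-\infty}^t[C(\theta)-C(\theta')]\,[\phi_\sigma(\theta-x_1)-\phi_\sigma(\theta-x_2)]\,d\theta=O(\sigma).
\end{equation}
The weight in the second bracket is positive. By Lemma~\ref{lem:rising}, the third term of \eqref{eq:reflect} can be negative only for \(\theta<x_1-c_L/(3\sqrt A)\), where it is at least \(-D(x_1)\). Its negative part contributes at most \(o(\rho)D(x_1)\) in absolute value. Pass to a subsequence with \(x_1\to k\in[k_0,1-c_S]\), \(D(x_1)\to D_*\), and \(L\to L_*\in[0,\infty]\).

\emph{A long gap.} Suppose \(L_*=\infty\). Then \(M(x_1+\sigma v)\to\Phi(-v)\) locally uniformly. On the window \(|\theta-x_1|\leq K\sigma\), the weight is at least \(\kappa/\sigma\) and \(\theta'-\theta\geq\sigma L/2\). The function \(M(\theta)-\theta\) has slope at most \(1/\sigma\) in absolute value, and its range on the window contains \([0,\lambda+\eta]\) for a fixed \(\eta>0\). One of \(D\) and \(1-D\) exceeds \(1/3\) throughout the window. The first two terms of \eqref{eq:reflect} therefore contribute at least \(\kappa\min\{\sigma L,1\}\).

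By \eqref{eq:balance}, this forces \(\sigma L\to0\). The third indicator then equals one on a part of the window of length at least \(\kappa\sigma\). There Lemma~\ref{lem:rising} gives
\[
 D(\theta')-D(\theta)\geq D(x_1+(K+1)\sigma)-D(x_1+K\sigma)\geq\kappa\rho D(x_1).
\]
This absorbs the negative part. The integral in \eqref{eq:balance} is thus at least \(\kappa\sigma L\), a contradiction.

\emph{A short gap.} Suppose \(L_*<\infty\). Use the coordinate \(v=(\theta-x_1)/\sigma\), and extract a weak-\(*\) limit \(s_*\) of \(s\). Then \(M\to M_*=\phi*s_*\), which is analytic and tends to one at \(-\infty\). Hence \(C\) converges almost everywhere to
\[
 C_*=(1-D_*)\ind{M_*\geq k}+D_*\ind{M_*\geq k+\lambda}.
\]
Moreover \(S\to S_*=\phi*C_*\) locally in \(C^1\), and \(s_*=\ind{S_*>c_S}\) almost everywhere. We have \(S_*(0)=S_*(L_*)=c_S\), and Rolle's theorem gives \(S_*'(0)=0\) if \(L_*=0\).

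Reflection gives \(C_*(v)\geq C_*(L_*-v)\) for \(v<L_*/2\). The preceding equalities force equality almost everywhere. So \(s_*\) is symmetric about \(L_*/2\), and \(s_*=1-\mathbf 1_{[0,L_*]}\). In particular \(M_*(v)>\Phi(-v)\) everywhere. If \(D_*=0\), this would give \(S_*(0)>1-k\geq c_S\). Thus \(D_*>0\).

Since \(C_*\not\equiv1\), there is a compact interval to the left of \(L_*/2\) on which \(k<M_*<k+\lambda\). On it, Lemma~\ref{lem:rising} gives \(D(\theta')-D(\theta)\geq\kappa\rho\). The integral in \eqref{eq:balance} is then at least \(\kappa\rho-o(\rho)\). This is a contradiction, because \(\rho/\sigma\to\infty\). Part (i) follows.

\emph{Part (ii).} Consider a single cutoff \(x\) near \(k_1\in(-\lambda,0)\). Then \(P=(a,b]\), with \(a=x+O(\sigma)\) and \(b\to0\). The defender acts on an interval of posterior means with endpoints
\[
 a+\frac{\Phi^{-1}(c_L)+o(1)}{\sqrt A},\qquad b-\frac{\Phi^{-1}(c_L)+o(1)}{\sqrt A}.
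\]
So \(D\) is single-peaked and \(D(a),D(b)\to1-c_L\). Consequently \(S(x)\to1-(x+\lambda)(1-c_L)\), which crosses \(c_S\) at \(k_1\). Continuity gives indifferent cutoffs tending to \(k_1\). The hypothesis implies \(c_L<c_S\), so \(C\leq c_L+o(1)<c_S\) on \(P\). Thus \(C-c_S\) changes sign once. Variation diminishing, applied to \((C-c_S)\pi\), shows that the cutoff is a global best response.
\end{proof}

\section{The cluster mechanism}

In this section \(\omega=(\lambda,c_S,\tau,m_0,\alpha)\) is fixed. An isolated cutoff at \(\theta\in(0,\bar\theta)\) creates a pivotal interval of length about \(\sigma w(\theta)\) and gives its marginal trader a payoff of about \(V(\theta)\), where
\[
 w(\theta)=\Phi^{-1}(\theta+\lambda)-\Phi^{-1}(\theta),\qquad
 V(\theta)=1-c_S-\theta-\lambda D(\theta).
\]
Our clusters contain of the order of \(1/\sigma\) cutoffs, so we need a payoff formula whose errors can be summed.

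Fix a compact interval \(I\subset(0,\bar\theta)\), a number \(\delta>0\), and \(K\) such that \(2\Phi(-K)<\min\{\theta,1-\lambda-\theta\}\) on \(I\). Consider a pure strategy whose cutoffs are at least \(\sigma L_0\) apart, with \(L_0>2K+1\) large and \(\sigma\) small. A \emph{cluster} is a run of consecutive cutoffs \(x_1<\dots<x_N\) with \([x_1-\delta,x_N+\delta]\subset I\), at distance at least \(2\delta\) from all other cutoffs. Put \(\epsilon_i=s(x_i-)-s(x_i+)\in\{-1,1\}\), and put \(L_i=(x_{i+1}-x_i)/\sigma\) for \(0<i<N\).

At a state in \(I\) farther than \(K\sigma\) from every cutoff, \(|M-s|\leq2\Phi(-K)\). Such a state is not pivotal and has \(C=s\). For \(|v|\leq K\), the function \(M(x_i+\sigma v)\) tends to \(\Phi(-\epsilon_iv)\) in \(C^1\) as \(L_0\to\infty\). The window around \(x_i\) therefore contains exactly one pivotal interval. On that interval \(C=1-D\); on its attacking side \(C=1\); and on its other side \(C=0\). Its length is
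\begin{equation}\label{eq:length}
 \sigma\,[w(x_i)+o(1)]\qquad\text{as }L_0\to\infty,\ \sigma\to0.
\end{equation}

\begin{lemma}\label{lem:gaps}
For each cluster there are numbers \(J_0=0,J_1,\dots,J_{N-1},J_N=0\) such that
\begin{equation}\label{eq:gaps}
 \epsilon_i[S(x_i)-c_S]=\epsilon_iV(x_i)+J_i-J_{i-1}+O(\sigma)
\end{equation}
and, for \(0<i<N\),
\begin{equation}\label{eq:J}
 \tfrac12\phi(L_i+K+1)\leq J_i\leq2\Phi(K-L_i).
\end{equation}
The error is uniform in \(N\), in large \(L_0\), in the gaps, and in the defender's strategy.
\end{lemma}

\begin{proof}
For \(t\) not a cutoff, write \(M-s(t)=M_-+M_+\). Here \(M_-\) and \(M_+\) are the convolutions of \(\phi_\sigma\) with \(s-s(t)\) restricted to the left and to the right of \(t\). Then \(M_-'=-\sum_{x_l<t}\epsilon_l\phi_\sigma(\cdot-x_l)\), summed over all cutoffs below \(t\). Define
\begin{align*}
 J(t)&=\int_{-\infty}^t(C-s(t))M_+'-\int_t^\infty(C-s(t))M_-',\\
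 B(t)&=(s(t)-c_S)(M(t)-s(t)).
\end{align*}
Splitting \(-\int(C-c_S)M_-'\) at \(t\), and using \(M_+(-\infty)=M_-(\infty)=0\), gives the exact identity
\begin{equation}\label{eq:identity}
 \sum_{x_l<t}\epsilon_l\int(C-c_S)\phi_\sigma(\cdot-x_l)
 =J(t)+B(t)-\int_{-\infty}^t(C-c_S)M'.
\end{equation}

Let \(t_i=(x_i+x_{i+1})/2\) for \(0<i<N\), with \(t_0=x_1-\delta\) and \(t_N=x_N+\delta\). At the ends of the pivotal interval near \(x_i\), the values of \(M\) are \(x_i+O(\sigma)\) and \(x_i+\lambda+O(\sigma)\). On that interval \(M\) is monotone and \(D=D(x_i)+O(\sigma)\). Integrating over the three pieces of \([t_{i-1},t_i]\) yields
\[
 -\int_{t_{i-1}}^{t_i}(C-c_S)M'=\epsilon_iV(x_i)+B(t_{i-1})-B(t_i)+O(\sigma).
\]
Subtract \eqref{eq:identity} at \(t_{i-1}\) from \eqref{eq:identity} at \(t_i\), and use \eqref{eq:flat}. This gives \eqref{eq:gaps} with \(J(t_i)\) in place of \(J_i\).

Both terms of \(J(t)\), with their signs, have nonnegative integrands. For \(\theta<t_i\), the quantity \(|M_+'(\theta)|\) is an alternating sum with decreasing terms. For large \(L_0\) it lies between \(\frac12\phi_\sigma(x_{i+1}-\theta)\) and \(\phi_\sigma(x_{i+1}-\theta)\). The symmetric bounds hold for \(M_-'\). Since \(C=s(t_i)\) on \((x_i+K\sigma,x_{i+1}-K\sigma)\), the upper bound in \eqref{eq:J} follows. Since \(|C-s(t_i)|=1\) on \((x_i-(K+1)\sigma,x_i-K\sigma)\), so does the lower bound. Finally, the same alternating-sum bound shows that \(J(t_0)\) and \(J(t_N)\) are at most \(2\Phi(-\delta/\sigma)\). They can be absorbed in the error.
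\end{proof}

We next describe the defender's response when clusters are replaced by point masses. For a finite nonnegative measure \(\mu\) on \([-1,1]\), define
\begin{gather*}
 f_\mu(y)=\int\psi(\theta\mid y)\,\mu(d\theta),\qquad
 D_\mu(\theta)=\Pr(f_\mu(y)>1\mid\theta),\\
 V_\mu(\theta)=1-c_S-\theta-\lambda D_\mu(\theta).
\end{gather*}
His actual best response corresponds to \(\mu=c_L^{-1}\mathbf 1_P\,d\theta\). The function \(f_\mu\) is analytic and vanishes at infinity, so \(\{f_\mu=1\}\) is finite. By dominated convergence, \(V_\mu\in C^1[-1,1]\) depends continuously on \(\omega\) and on \(\mu\) in the weak topology.

Let \(n\) be even and let \(\nu_1,\dots,\nu_n\geq0\). For \(q_0>0\) and \(z=(z_1,\dots,z_n)\), put
\begin{equation}\label{eq:G}
 \mu=q_0\delta_0+\sum_{j=1}^n\nu_jw(z_j)\delta_{z_j},\qquad
 G(q_0,z)=\bigl(V_\mu(0),V_\mu(z_1),\dots,V_\mu(z_n)\bigr),
\end{equation}
where \(\delta_z\) is a unit mass at \(z\). Let \(\theta^\circ=(1-c_S)(1-\lambda)\). A \emph{pattern} consists of such weights and a bounded open set \(\Omega\subset\R^{n+1}\) with three properties:
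\begin{enumerate}
\item[(P1)] On \(\overline\Omega\), we have \(q_0>0\), \(0<z_1<\dots<z_n<\bar\theta\), and \(z_j\neq\theta^\circ\).
\item[(P2)] On \(\overline\Omega\), we have \((-1)^jV_\mu'(z_j)>0\) whenever \(\nu_j>0\).
\item[(P3)] The map \(G\) has no zero on \(\partial\Omega\) and has nonzero Brouwer degree on \(\Omega\).
\end{enumerate}
Its crisis sets are \(E(z)=[z_1,z_2]\cup\dots\cup[z_{n-1},z_n]\). The three properties persist under small changes in \(\omega\).

\begin{lemma}\label{lem:realize}
Given a pattern and \(\varepsilon>0\), there is \(\bar c>0\) with the following property. For every \(c_L<\bar c\) and all sufficiently large \(\beta\), there are an equilibrium and a point \((q_0,z)\in\Omega\) such that
\[
 \int\bigl|C-\mathbf 1_{(-\infty,0]\cup E(z)}\bigr|\,d\theta<\varepsilon .
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{negligible} if it can be made arbitrarily small, uniformly over the candidates below, by choosing \(L_0\) large, then \(c_L\) small, and then \(\sigma\) small.

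\emph{Candidates.} Given \((q_0,z)\in\overline\Omega\), let traders attack below a first cutoff \(x_0=-c_Lq_0\). For each \(j\), add a cluster that starts at \(z_j\). Its number of cutoffs \(N=N_j\) is the least positive odd integer not below \(c_L\nu_j/\sigma\). Within a cluster, put \(h_i=i\) for even \(i\) and \(h_i=N-i\) for odd \(i\). Let the gaps range over
\begin{equation}\label{eq:box}
 L_0\leq L_i\leq L_0+\sqrt{2\log\frac1{\sigma h_i}},\qquad 0<i<N.
\end{equation}
The numbers \(h_i\) take each of the values \(2,4,\dots,N-1\) twice. The cluster's width is therefore at most
\[
 \sigma NL_0+\int_0^{\sigma N}\sqrt{2\log(1/u)}\,du,
\]
which is negligible. By (P1), one choice of \(I\) and \(\delta\) serves all candidates. Since every \(N_j\) is odd, the first cutoff of cluster \(j\) has \(\epsilon_1=(-1)^j\).

\emph{The defender.} Let him best respond to the candidate. To the right of \(I\), we have \(M<\theta\). To the left of \(I\), the function \(M-\theta\) is strictly decreasing. The pivotal states there form an interval \((a,b]\), with \(a=x_0+O(\sigma)\) and \(b\to0\) as \(\sigma\to0\). Together with \eqref{eq:length}, this shows that \(c_L^{-1}\mathbf 1_P\,d\theta\) is at negligible weak distance from the measure \(\mu\) in \eqref{eq:G}. Hence \(V-V_\mu\) is negligible in \(C^1\). By (P2), there is \(\gamma>0\), depending only on the pattern, such that \(v=(-1)^jV\) has slope at least \(\gamma\) across cluster \(j\) whenever \(\nu_j>0\).

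\emph{The gap equations.} In cluster \(j\), write \(e_i=\epsilon_i[S(x_i)-c_S]\). Lemma~\ref{lem:gaps} reads
\[
 e_i=(-1)^{i-1}v(x_i)+J_i-J_{i-1}+O(\sigma).
\]
For \(0<i<N\), define \(H_i=\sum_{l\leq i}e_l\) if \(i\) is even and \(H_i=-\sum_{l>i}e_l\) if \(i\) is odd. In both cases,
\[
 H_i=J_i-T_i+O(\sigma h_i),
\]
where \(T_i\) is a sum of \(h_i/2\) increments \(v(x_{l+1})-v(x_l)\) over distinct gaps. Thus \(T_i\geq\gamma L_0\sigma h_i/2\). Also \(T_i\) is at most \(1+\sqrt\alpha\) times the cluster's width.

At the upper end of \eqref{eq:box}, the inequality \(2\Phi(-u)\leq e^{-u^2/2}\) for \(u\geq0\) gives \(J_i\leq\sigma h_i\). The error constant does not depend on \(L_0\), so \(H_i<0\) once \(L_0\) is large. At the lower end, \(J_i\geq\frac12\phi(L_0+K+1)\). With \(L_0\) fixed, this exceeds \(T_i+O(\sigma N)\) when \(c_L\) and \(\sigma\) are small, so \(H_i>0\). These signs hold whatever the values of the other variables.

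\emph{The location equations.} Put \(F_0=S(x_0)-c_S\), and put \(F_j=(-1)^j\sum_{i=1}^{N_j}e_i\) for cluster \(j\). As \(\sigma\to0\),
\[
 F_0=1-c_S-(\lambda+x_0)D(x_0)+o(1).
\]
In \(F_j\) the terms \(J_i\) cancel. What remains differs from \(V(z_j)\) by increments of \(V\) over distinct gaps and by \(O(\sigma N_j)\). So \(F-G\) is negligible.

The map \((F,H)\) is continuous on the product of \(\overline\Omega\) and the intervals \eqref{eq:box}. Deform \(F\) linearly to \(G\), and deform each \(H_i\) linearly to the midpoint of its interval minus \(L_i\). By (P3) and the signs above, no zero meets the boundary. The terminal map is a product with nonzero degree, so \((F,H)\) has a zero. There all partial sums of the \(e_i\) vanish, and every cutoff type is indifferent.

\emph{Global incentives.} Put \(z_0=0\). At the zero, each \(V_\mu(z_j)\) is negligible. On the pivotal intervals near \(z_j\), the function \(C-c_S=1-D-c_S\) is therefore negligibly different from \((z_j-\theta^\circ)/\lambda\). By (P1), it has constant sign there. Hence \(C-c_S\) changes sign exactly once per cutoff. Variation diminishing shows that the cutoffs are the only zeros of \(S-c_S\) and that each is simple. Since \(S(-\infty)=1\), every type best responds.

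Finally, \(C\) agrees with \(\mathbf 1_{(-\infty,0]\cup E(z)}\) outside \((a,b]\) and the \(K\sigma\)-neighborhoods of the intervals spanned by the clusters. These sets have negligible length.
\end{proof}

\section{A folk theorem}

It remains to find a pattern near any prescribed crisis set. Assume from now on that \(\lambda>1-c_S\). Consider the concave functional
\[
 \W(\mu)=\int(1-c_S-\theta)\pi(\theta)\,\mu(d\theta)-\lambda\,\E\max\{f_\mu(y)-1,0\},
\]
where the expectation is over the unconditional law of \(y\). By Bayes' rule, its derivative in the direction \(\delta_z\) is \(\pi(z)V_\mu(z)\). Its first-order conditions are therefore the traders' indifference conditions.

\begin{lemma}\label{lem:program}
Fix \(\delta\in(0,\bar\theta/2)\). There is \(\alpha_0\), locally uniform in \((\lambda,c_S,\tau,m_0)\), such that the following holds for \(\alpha>\alpha_0\) and every compact \(Y\) with \(0\in Y\subset[0,\bar\theta-2\delta]\). The functional \(\W\) has a unique maximizer \(\mu\) among finite nonnegative measures on \(Y\). Its support is finite, \(V_\mu\leq0\) on \(Y\), and \(V_\mu=0\) on the support. Moreover, \(V_\mu>0\) at every point of \([0,\bar\theta-\delta]\) whose distance from the support is at least \(\delta\).
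\end{lemma}

\begin{proof}
Since \(\E f_\mu=\int\pi\,d\mu\), we have
\[
 \W(\mu)\leq\lambda-(\lambda-1+c_S)\int\pi\,d\mu .
\]
Maximizing sequences thus have bounded mass, and weak compactness gives a maximizer. The first-order conditions give \(V_\mu\leq0\) on \(Y\), with equality on the support. The support is finite because \(V_\mu\) is analytic and nonconstant.

Choose \(R\) with \(2\Phi(R)-1>(1-c_S)/\lambda\). There is \(\kappa>0\) such that \(\psi(\theta\mid y)\geq\kappa\sqrt\alpha\) whenever \(\alpha\geq1\), \(\theta\in[0,1]\), and \(|y-\theta|\leq(R+1)/\sqrt\alpha\). Suppose an interval of length \(1/\sqrt\alpha\) had mass above \(1/(\kappa\sqrt\alpha)\). A support point \(z\) in it would have \(D_\mu(z)\geq2\Phi(R)-1\), and so \(V_\mu(z)<0\). This is impossible. The total mass is therefore at most \(2/\kappa\).

For large \(\alpha\), it follows that \(f_\mu<1\) at distance \(\delta/2\) or more from the support. At the points described in the lemma,
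\[
 V_\mu\geq\delta-2\Phi(-\delta\sqrt\alpha/2)>0 .
\]

For uniqueness, let \(\mu\) and \(\mu'\) be maximizers. Since \(\W\) is constant on the segment joining them, \(f_\mu-1\) and \(f_{\mu'}-1\) never have opposite signs. They therefore define the same defense rule \(g\), up to finitely many points, and the same function \(V\). Let \(g\) switch at \(2k\) points. We have
\[
 V(\theta)=\E[1-c_S-y-\lambda g(y)\mid\theta].
\]
The integrand is positive below \(1-c_S-\lambda\) and negative above \(1-c_S\). In between, it is negative exactly where \(g=1\). It changes sign at most \(2k+1\) times, so \(V\) has at most \(2k+1\) zeros. One of them lies outside \(Y\), because \(V(\bar\theta-\delta)>0\geq V(1-c_S)\). Thus \(\mu-\mu'\) has at most \(2k\) atoms.

Up to a positive factor, \(f_\mu-f_{\mu'}\) is then a combination of at most \(2k\) distinct real exponentials in \(y\). It vanishes at the \(2k\) switches of \(g\). A nontrivial such combination has at most \(2k-1\) zeros, so \(\mu=\mu'\).
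\end{proof}

If \(Y\) consists of zero and a target set, Lemma~\ref{lem:program} makes \(V_\mu\) negative on essentially all of the target and positive at a distance from \(Y\). Properties (P2) and (P3) need further work. For (P3) we perturb the parameters along the curve
\[
 \omega_r=\bigl(r\lambda,\ 1-r(1-c_S),\ \tau/r^2,\ rm_0,\ \alpha/r^2\bigr).
\]
This is only a change of units in the concave program, but it changes the shape of \(w\).

\begin{lemma}\label{lem:pattern}
Let \(Z\subset(0,\bar\theta)\setminus\{\theta^\circ\}\) be a nonempty finite union of nondegenerate closed intervals, and let \(\varepsilon>0\). There is \(\alpha_0\), locally uniform in \((\lambda,c_S,\tau,m_0)\), such that the following holds for \(\alpha>\alpha_0\). For all \(r\neq1\) sufficiently close to one, \(\omega_r\) admits a pattern with \(|E(z)\triangle Z|<\varepsilon\) on \(\overline\Omega\).
\end{lemma}

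\begin{proof}
Choose \(\delta\) so that the closed \(3\delta\)-neighborhood of \(Z\) lies in \((0,\bar\theta)\setminus\{\theta^\circ\}\) and exceeds \(Z\) in measure by less than \(\varepsilon/3\). Take \(\alpha_0\) from Lemma~\ref{lem:program}, and let \(\mu^*\) be the maximizer on \(\{0\}\cup Z\). By that lemma, every point of \(\{0\}\cup Z\) is within \(\delta\) of the support. So \(\mu^*\) has an atom at zero and atoms \(z_1^*<\dots<z_k^*\) in \(Z\), with \(k\geq1\).

\emph{Simple crossings.} For \(z\) near \(z^*\), maximize \(\W\) on \(\{0,z_1,\dots,z_k\}\). Write \(\mu(z)\) for the maximizer, \(q(z)=(q_0(z),\dots,q_k(z))\) for its masses, and \(W(z)\) for the value. By uniqueness, \(q\) is continuous, and its entries are positive near \(z^*\). The objective is continuously differentiable in masses and locations. The envelope theorem shows that \(W\) is \(C^1\), with
\[
 \partial_jW(z)=q_j(z)\pi(z_j)V_{\mu(z)}'(z_j).
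\]
Uniqueness of \(\mu^*\) makes \(z^*\) a strict local maximizer of \(W\) on \(Z^k\). Add to \(W\) a small linear term \(\sum_j\xi_jz_j\), with every \(\xi_j\neq0\). If \(z_j^*\) is an endpoint of \(Z\), choose the sign of \(\xi_j\) to point into \(Z\). The perturbed function has a local maximizer on \(Z^k\) close to \(z^*\). At an interior coordinate, \(\partial_jW=-\xi_j\). At an endpoint coordinate, \(\xi_j\partial_jW\leq-\xi_j^2\). Hence there are open sets of \(z\), arbitrarily close to \(z^*\), on which every \(z_j\) is a simple zero of \(V_{\mu(z)}\).

The function \(q\) is \(C^1\) on a dense open set. Indeed, its graph is given near \(z^*\) by the equations \(V_\mu(0)=V_\mu(z_1)=\dots=V_\mu(z_k)=0\). Here \(D_\mu\) is a signed sum of normal CDFs evaluated at the sign changes of \(f_\mu-1\), which are locally bounded in number and location. The graph is therefore definable from restricted analytic functions, and such a function is \(C^1\) off a nowhere dense set \citep{vdDM1996}.

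Choose \(\bar z\) close to \(z^*\), with simple crossings and with \(q\) of class \(C^1\) nearby. Put \(\bar V=V_{\mu(\bar z)}\) and
\[
 \bar E=\{\theta\in[\delta,\bar\theta-\delta]:\bar V(\theta)<0\}.
\]
By Lemma~\ref{lem:program}, \(\bar V>0\) on the part of \([\delta,\bar\theta-\delta]\) outside the \(2\delta\)-neighborhood of \(Z\), which includes both endpoints. Also \(V_{\mu^*}<0\) at all but finitely many points of \(Z\). For \(\bar z\) close enough to \(z^*\), we obtain \(|\bar E\triangle Z|<2\varepsilon/3\).

\emph{Nondegeneracy.} Put \(\nu_j=q_j(\bar z)/w(\bar z_j)\). Define \(G\) by \eqref{eq:G} with these \(k\) locations, and let
\[
 \widehat G(q_0,z)=q(z)-\bigl(q_0,\nu_1w(z_1),\dots,\nu_kw(z_k)\bigr).
\]
Set \(z_0=0\). Concavity of \(\W\) and uniqueness of the maximizer give
\[
 \sum_{j=0}^k\pi(z_j)G_j\widehat G_j>0\qquad\text{whenever }\widehat G\neq0 .
\]
The linear homotopy between \(G\) and \(\widehat G\) thus vanishes only where \(\widehat G\) does. So \(G\) has degree \(\pm1\) on small balls around \((q_0(\bar z),\bar z)\), provided that
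\begin{equation}\label{eq:det}
 \det\Bigl[\partial_lq_j(\bar z)-\ind{j=l}\,q_j(\bar z)\,u_j\Bigr]_{j,l=1}^k\neq0,
 \qquad u_j=\frac{w'(\bar z_j)}{w(\bar z_j)}.
\end{equation}

Replace \(\omega\) by \(\omega_r\), and multiply all locations and masses by \(r\). This multiplies \(\W\) by \(r\). The optimal masses at \(rz\) are therefore \(rq(z)\), and \(\bar V\) becomes \(r\bar V(\cdot/r)\). Condition \eqref{eq:det} at \(r\bar z\) is the same determinant with \(u_j\) replaced by
\[
 u_j(r)=\frac{\partial}{\partial z}\log\bigl[\Phi^{-1}(r(z+\lambda))-\Phi^{-1}(rz)\bigr]\Big|_{z=\bar z_j}.
\]
This function is analytic on \((0,r_j)\), where \(r_j=1/(\bar z_j+\lambda)\) and \(r_1>\dots>r_k>1\). As \(r\uparrow r_j\), the normal tail expansion shows that \(u_j(r)\) has order \(1/[(r_j-r)|\log(r_j-r)|]\). Thus \(u_j\to\infty\) while \((r_j-r)u_j\to0\). In particular, \(u_j\) is not a quotient of functions analytic at \(r_j\).

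Let \(Q\) be a nonzero polynomial that is affine in each of \(u_1,\dots,u_k\). We claim that \(Q(u(r))\) is not identically zero on \((0,r_k)\), and argue by induction on \(k\). Write \(Q=u_kQ_1+Q_0\). If \(Q_1=0\), the inductive hypothesis and analyticity suffice. Otherwise \(Q_1(u(r))\) and \(Q_0(u(r))\) are analytic at \(r_k\), and the first is not identically zero. Then \(Q(u(r))\equiv0\) would make \(u_k=-Q_0/Q_1\) an excluded quotient.

The determinant in \eqref{eq:det} is such a polynomial, since the coefficient of \(u_1\cdots u_k\) is \(\pm\prod_{j=1}^kq_j(\bar z)\). Its zeros in \(r\) are therefore isolated, and \eqref{eq:det} holds for all \(r\neq1\) close to one.

\emph{The pattern.} List all sign changes of \(\bar V\) in \((\delta,\bar\theta-\delta)\), and multiply them by \(r\). They are even in number, include every \(r\bar z_j\), and begin with a change from positive to negative. Give the additional points weight zero. Properties (P1) and (P2) hold near this configuration when \(r\) is close to one.

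Surround each additional point by a short interval with strictly opposite signs of \(r\bar V(\cdot/r)\) at its ends. Let \(\Omega\) be the product of these intervals and a ball around \((rq_0(\bar z),r\bar z)\), small enough to preserve those signs. Points of weight zero do not affect \(\mu\), so the degree on \(\Omega\) is \(\pm1\). This is (P3). The crisis sets are as close as desired to \(r\bar E\), and hence are within \(\varepsilon\) of \(Z\).
\end{proof}

\begin{proposition}\label{prop:folk}
For Lebesgue-almost every \((\lambda,c_S,\tau,m_0)\) with \(\lambda>1-c_S\), the following holds. Let \(E\subset(0,\bar\theta)\) be measurable and let \(\varepsilon>0\). For almost every sufficiently large \(\alpha\), there is \(\bar c>0\) such that, for every \(c_L<\bar c\) and all sufficiently large \(\beta\), the game has a symmetric pure-strategy Bayesian equilibrium with
\[
 \int_\R\bigl|C(\theta)-\mathbf 1_{(-\infty,0]\cup E}(\theta)\bigr|\,d\theta<\varepsilon .
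\]
\end{proposition}

\begin{proof}
Fix a set \(Z\) with rational endpoints and a rational tolerance. The vectors \((\lambda,c_S,\tau,m_0)\) for which \(Z\) is admissible in Lemma~\ref{lem:pattern} form an open set. Cover it by countably many open sets \(\mathcal U\), on each of which one \(\alpha_0\) works.

In \(\mathcal U\times(\alpha_0,\infty)\), consider the vectors \(\omega\) that admit no pattern within the tolerance of \(Z\). They form a relatively closed set, because patterns persist. By Lemma~\ref{lem:pattern}, this set meets each curve \(r\mapsto\omega_r\) in isolated points. In the coordinates
\[
 \bigl(\lambda,\ (1-c_S)/\lambda,\ \tau\lambda^2,\ m_0/\lambda,\ \alpha\lambda^2\bigr),
\]
those curves are parallel lines. Fubini's theorem shows that the set is null.

Take the countable union over \(Z\), tolerances, and \(\mathcal U\). By Fubini's theorem again, for almost every \((\lambda,c_S,\tau,m_0)\), almost every \(\alpha\) avoids this union. Given \(E\), choose an admissible rational \(Z\) with \(|Z\triangle E|<\varepsilon/3\). For every large nonexceptional \(\alpha\), there is a pattern within \(\varepsilon/3\) of \(Z\). Apply Lemma~\ref{lem:realize} with tolerance \(\varepsilon/3\).
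\end{proof}

\begin{corollary}\label{cor:schedules}
For the same almost every \((\lambda,c_S,\tau,m_0)\), there is one sequence of games with \(\alpha\to\infty\), \(\beta/\alpha\to\infty\), and \(c_L\to0\) that has the following property. Every measurable \(p:(0,\infty)\to[0,1]\) that vanishes above \(\bar\theta\) is the weak-\(*\) limit on \((0,\infty)\) of equilibrium collapse probabilities. If \(\lambda\leq c_S\), there are no other limits on \((0,\infty)\).
\end{corollary}

\begin{proof}
Enumerate the finite unions of rational intervals in \((0,\bar\theta)\). At stage \(n\), use Proposition~\ref{prop:folk} to choose \(\alpha\geq n\), \(c_L\leq1/n\), and \(\beta\geq n\alpha\) so that each of the first \(n\) sets is implemented within \(1/n\). Their indicators are weak-\(*\) dense in the metrizable set of schedules \(p\), which proves the first claim. The bound \eqref{eq:upper} uses only \(\beta\to\infty\). It forces every limit to vanish above \(1-c_S\), which equals \(\bar\theta\) when \(\lambda\leq c_S\).
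\end{proof}

\section{Interpretation and scope}

The boundary in Proposition~\ref{prop:boundary} has a direct reading. Attack spreads upward from very weak fundamentals. At the edge of the attack region, a relatively poorly informed defender acts with probability at most about \(1-c_L\). His effective capacity there is \(\lambda(1-c_L)\). If this is less than the marginal trader's undefended payoff \(1-c_S\) at \(\theta=0\), the attack passes zero and nothing stops it before the benchmark threshold. The payoffs certified by \citet{LY2026} lie on the other side: \(\lambda(1-c_L)=0.232\), while \(1-c_S=0.081\).

Once the attack can be stopped at zero, cheap defense allows it to restart and stop again almost anywhere in \((0,\bar\theta)\). Global games ordinarily select the action that is optimal against a uniform belief about the attacking mass \citep{MorrisShin2003}, which here means attacking where \(V>0\). Away from the ends of the interval, and up to the approximation error, our equilibria attack where \(V<0\). Traders inside an attack region are nearly sure of success. Only those near its edges face strategic uncertainty, and the defense attracted by the clusters keeps the cutoff types indifferent.

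Corollary~\ref{cor:schedules} shows what this means for prediction. When \(1-c_S<\lambda\leq c_S\), the sole surviving restriction on positive fundamentals along that sequence is that no crisis occurs above the benchmark threshold. Crises need not become less likely as fundamentals improve. The fine detail of \(\theta\) can serve as a sunspot, although the game has no public randomization.

The restrictions are as follows. Proposition~\ref{prop:boundary} does not cover equality in the payoff condition, the case \(\lambda\geq c_S\), or precisions of comparable order, including those of the certified example. Proposition~\ref{prop:folk} excludes a null set of parameters, which enters only through \eqref{eq:det}; we do not know whether the exclusion is necessary. Its cost bound is not quantified and depends on \(\alpha\), so the full limit set at a fixed defense cost remains undetermined on the multiplicity side of the boundary. All but finitely many types have strict incentives in the constructed equilibria, but we make no claim about stability under learning.

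\end{document}
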